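# Continual Linear Classification with Weighted Regularization: Logarithmic Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted regularization for continual learning of separable linear classification tasks. Under isotropic regularization, the number of passes needed to stop forgetting can grow like the inverse squared margin $\rho$. We construct weighting schemes that replace $\rho$ by an effective dimension, which is at most of order $D\log\rho$ in dimension $D$. The weights are computed from the learner's own past steps, and no sample is stored. For $T$ tasks in random order, an explicit rank-two update classifies every sample correctly after $O(T(D\log\rho+\log T))$ iterations. For cyclic and adversarial orders, a deterministic scheme needs $O(D\log D\log\rho)$ passes, however many tasks there are. In contrast, every diagonal weighting needs polynomially many passes in $\rho$, as does the Fisher-based weighting that prevents forgetting in regression. We also show that no weighting chosen before seeing a task's labels prevents forgetting in a single pass. These results answer a question of Evron et al. (2023).

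## 1 Introduction

A model trained on one task after another tends to lose what it learned earlier. Regularization methods counter this by penalizing movement away from the previous solution. Popular methods differ mainly in how they *weight* the penalty across directions (Kirkpatrick et al., 2017; Zenke et al., 2017; Aljundi et al., 2018). How much can a good weighting achieve?

Evron et al. (2023) made this question precise for separable linear classification. They showed that weakly regularized training projects the current model onto the feasible set of each new task, in the norm of the regularizer. With isotropic weights and recurring tasks, their bounds require a number of passes proportional to the inverse squared margin $\rho$, up to a logarithm. They also found that Fisher-based weights eliminate forgetting in regression but not in classification. They asked whether another weighting does, and left open both forgetting bounds for weighted schemes and the choice of optimal weights.

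We answer in two parts. In a single pass, no weighting improves on the worst case of isotropic regularization by more than a constant factor. Once tasks recur, a suitable weighting makes the dependence on the margin *logarithmic*.

The useful information is in the conflicts between tasks. When learning one task undoes a step taken for another, the set of joint solutions must be thin in the contested direction. We increase the penalty in that direction and slightly decrease it along the net movement. This can be done without moving away from *any* joint solution, which limits the total number of such updates. We then prove that forgetting decays at a constant rate whenever there is too little conflict for an update.

**Our Contributions.**

- Under random orderings, a rank-two weighting update replaces the $O(T\rho\log\rho)$ iteration bound by $O(T(D\log\rho+\log T))$. It uses $O(D^2)$ memory and does not know the margin.
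- Under arbitrary orderings, a deterministic scheme needs $O(D\log D\log\rho)$ passes, independently of $T$.
- In both bounds, $D\log\rho$ can be replaced by an effective dimension. Both hold for projections onto general convex sets.
- Diagonal weightings need $\Omega(\sqrt\rho)$ iterations and Fisher-based weighting needs $\Omega(\rho)$, already in the plane.
- No weighting chosen before seeing a task's labels prevents forgetting in one pass.

## 2 Setting

There are $T\ge2$ tasks. Task $m$ is a finite set $S_m$ of labeled samples $(x,y)\in\mathbb R^D\times\{\pm1\}$. An ordering $\tau$ presents task $\tau(t)$ at iteration $t$.

**Notation.** For $B\succ0$ we write $\langle u,v\rangle_B=u^\top Bv$ and $\|v\|_B^2=v^\top Bv$. The Euclidean distance to a set is $d(\cdot,\cdot)$, and $R$ is the largest norm of a sample. The letter $C$ denotes universal constants, which may change between occurrences.

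**Assumption 2.1 (Joint separability).** The feasible sets
$$\mathcal W_m=\{w: y\,w^\top x\ge1\ \ \forall(x,y)\in S_m\}$$
have a nonempty intersection $\mathcal W^\star$.

Let $w^\star$ be the minimum-norm point of $\mathcal W^\star$, and let $\rho=\|w^\star\|^2R^2\ge1$. We work throughout with the following scheme, which Evron et al. (2023, Section 5.2) derived as the weak-regularization limit of training with the exponential loss.

> **Scheme 1: Weighted Sequential Max-Margin**
>
> **Initialization:** $w_0=0$.
>
> **Update at iteration $t$:** $\displaystyle w_t=\arg\min_{w\in\mathcal W_{\tau(t)}}\|w-w_{t-1}\|_{B_t}$.

A *weighting scheme* chooses $B_t\succ0$ before the task of iteration $t$ arrives. It has no other control over the iterates. We write $\Delta_t=w_t-w_{t-1}$ for the steps.

**Definition 2.2 (Forgetting).** As in Evron et al. (2023), the forgetting on task $m$ is
$$F_m(w)=\max_{(x,y)\in S_m}\max\{0,\,1-y\,w^\top x\}^2 .$$

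By Cauchy–Schwarz, $F_m(w)\le R^2d^2(w,\mathcal W_m)$. All samples of task $m$ are classified correctly if and only if $F_m(w)<1$.

**Definition 2.3 (Effective dimension).** Let $\Lambda$ be the infimum of $\ln\det(I+\|z\|^2\Sigma)$ over all $z\in\mathbb R^D$ and $\Sigma\succ0$ such that $\{z+v:v^\top\Sigma v\le1\}\subseteq\mathcal W^\star$.

**Lemma 2.4 (Bounding the effective dimension).** With the sum taken over all samples,
$$\Lambda\le\min\Big\{D\ln(1+4\rho),\ \ \ln\det\Big(I+4\|w^\star\|^2\sum_x xx^\top\Big)\Big\}.$$

The proof is in Appendix A. The second bound is useful for overparameterized models. For example, suppose there are $N$ samples and the $i$th eigenvalue of their second-moment matrix is at most $R^2e^{1-i}$. Then $\Lambda=O(\log^2(2N\rho))$ for every $D$.

## 3 What Weighting Cannot Do

We begin with the single-pass question. The proofs for this section are in Appendix B.

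**Proposition 3.1 (No weighting prevents forgetting).** For arbitrarily large $\rho$, there is a distribution over pairs of jointly separable tasks in $\mathbb R^2$ on which every weighting scheme satisfies
$$\Pr\big[F_1(w_2)\ge\rho/8\big]\ge1/4 .$$
The scheme may be randomized, remember all earlier tasks, and see the unlabeled inputs of the arriving task.

Isotropic weights guarantee $F_m(w_t)\le\rho$ at all times (Evron et al., 2023). So for single-pass forgetting they are minimax optimal up to a constant. When tasks recur, the familiar weightings remain slow.

**Proposition 3.2 (Diagonal and Fisher-based weights).** For arbitrarily large $\rho$, there are instances with $D=T=2$ on which the following hold under every ordering.

1. If all $B_t$ are diagonal, then $\max_mF_m(w_k)\ge1$ for $1\le k\le\sqrt\rho/4$. This holds even if the weights are chosen with full knowledge of the tasks and ordering.
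2. If $B_1=I$ and $B_t=\sum_{s<t}\sum_{x\in S_{\tau(s)}}xx^\top$ for $t\ge2$, then $\max_mF_m(w_k)\ge1$ for $1\le k\le\rho/16$. The same is true for $B_t=I$.

The matrices in the second item are the Fisher-based weights that prevent forgetting in regression.

**Question.** *Can any weighting avoid a polynomial dependence on $\rho$?* A scheme that stores the samples could solve the joint problem on the side. We therefore ask for a scheme that never reads a sample and learns its weights from the steps $\Delta_t$.

## 4 Weighting by Conflicts Between Tasks

Table 1 summarizes the results. Theorems 4.3 and 4.5 hold for arbitrary closed convex sets $\mathcal W_m$ whose intersection has nonempty interior, with $w^\star$ and $\Lambda$ defined as above.

**Table 1.** Iterations until every sample is classified correctly, for $\rho,D\ge2$. Entries for random orderings hold with constant probability.

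| Weighting | Ordering | Iterations | Source |
|---|---|---|---|
| Isotropic | Random | $O(T\rho\log\rho)$ | Evron et al. (2023) |
| Isotropic | Cyclic | $O(T^2\rho\log\rho)$ | Evron et al. (2023) |
| Isotropic or Fisher-based | Any | $\Omega(\rho)$ | Prop. 3.2 |
| Any diagonal | Any | $\Omega(\sqrt\rho)$ | Prop. 3.2 |
| Scheme 2 | Random | $O(T(D\log\rho+\log T))$ | Thm. 4.3 |
| Scheme 3 | Cyclic | $O(TD\log D\log\rho)$ | Thm. 4.5 |

### 4.1 Safe Updates

Our schemes start from $B=I$ and divide time into *runs*, during which $B$ is fixed. Within a run we relabel the iterates $w_0,\dots,w_K$.

**Definition 4.1 (Safe update).** Replacing $B$ by $B'\succ0$ at the end of a run is *safe* if
$$\|z-w_K\|_{B'}\le\|z-w_0\|_B\qquad\forall z\in\mathcal W^\star .$$

Keeping $B$ is always safe, since projections do not move away from feasible points. Safe updates can increase the determinant only by a bounded total factor.

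**Lemma 4.2 (Determinant budget).** Suppose every update is safe and none decreases the determinant. Then every matrix used satisfies $\det B\le e^\Lambda$ and $B\succeq e^{-\Lambda}I$.

The proof is in Appendix A. It remains to show that slow learning always exposes a safe update with a constant gain in the determinant.

### 4.2 Random Ordering

Here the tasks $\tau(t)$ are independent and uniform on $\{1,\dots,T\}$. To detect conflict, we give each task a random sign. We then compare the signed sum of the steps with their plain sum.

> **Scheme 2: Random-Sign Weighting**
>
> **Initialization:** $B=I$.
>
> **For each run:**
>
> 1. Draw a geometric length $K\in\{0,1,\dots\}$ with mean $160T$. Independently, draw uniform, 4-wise independent signs $\sigma_1,\dots,\sigma_T$.
> 2. Learn the next $K$ tasks by Scheme 1 with weights $B$, and compute
> $$G=\sum_t\Delta_t,\qquad S=\sum_t\sigma_{\tau(t)}\Delta_t,\qquad H=\sum_t\|\Delta_t\|_B^2,\qquad \xi=\sum_t\sigma_{\tau(t)}\langle\Delta_t,w_K-w_t\rangle_B .$$
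> 3. If $S\ne0$, $\ 8\|G\|_B^2\le\|S\|_B^2$, and $2\xi^2\le H\|S\|_B^2$, set
> $$B\leftarrow B+\frac{B\,(SS^\top-2GG^\top)\,B}{\|S\|_B^2}.$$

All four quantities can be accumulated online, because $\xi=\langle S,w_K\rangle_B-\sum_t\sigma_{\tau(t)}\langle\Delta_t,w_t\rangle_B$. The signs are obtained by hashing the task identity with an $O(\log T)$-bit seed. Besides $B$, the scheme keeps a constant number of vectors and scalars.

**Theorem 4.3 (Random orderings).** Let $\varepsilon,\delta\in(0,1)$. Under Scheme 2, with probability at least $1-\delta$,
$$\max_m d^2(w_k,\mathcal W_m)\le\varepsilon\|w^\star\|^2\qquad\text{for all }k\ge C\,T\Big(\Lambda+\ln\frac{T}{\varepsilon\delta}\Big).$$
The matrix changes at most $3\Lambda$ times.

For classification this gives $\max_mF_m(w_k)\le\varepsilon\rho$. Taking $\varepsilon=1/(2\rho)$, no sample of any task is misclassified after $O(T(D\log 2\rho+\log(T/\delta)))$ iterations. Each further halving of the bound costs $O(T)$ iterations, independently of margin and dimension. The proof is in Appendix C.

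**Remark 4.4 (Why the update works).** Each step certifies that $\langle\Delta_t,z-w_t\rangle_B\ge0$ for all $z\in\mathcal W^\star$. A signed sum of nonnegative numbers is bounded by their plain sum. So, up to an offset measured by $\xi$, the displacement of $z$ along $S$ is controlled by its displacement along $G$. Relaxing the penalty along $G$ therefore pays for doubling it along $S$. When the steps largely cancel, $G$ is short and the determinant grows.

### 4.3 Cyclic and Adversarial Orderings

Now let $\tau$ be arbitrary. A *round* is an interval of iterations in which every task appears. A cyclic ordering completes a round every $T$ iterations. In general, rounds may have any length and any internal order.

Without randomness in the ordering, we examine all pairs of steps. At time $t$ of a run, let
$$\alpha_i=\langle\Delta_i,w_t-w_i\rangle_B\quad(i\le t),\qquad H=\sum_{i\le t}\|\Delta_i\|_B^2 .$$
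Call a symmetric $t\times t$ matrix $M$ *admissible* if its entries are nonnegative, every entry of $M\alpha$ is at most $1$, and $\alpha^\top M\alpha\ge-H$. Define
$$E(M)=-B^{1/2}\Big(\sum_{i,j}M_{ij}\Delta_i\Delta_j^\top\Big)B^{1/2}.$$
Its trace is $-\sum_{i,j}M_{ij}\langle\Delta_i,\Delta_j\rangle_B$, a weighted measure of conflict.

> **Scheme 3: Conflict Weighting**
>
> **Initialization:** $B=I$ and $\mu=10^{-6}$.
>
> **After each iteration of Scheme 1:** test whether some admissible $M$ has $\|E(M)\|_F\le\mu$ and $\operatorname{tr}E(M)\ge2\mu^2$. If so, take any such $M$, set
> $$B\leftarrow B^{1/2}\big(I+E(M)\big)B^{1/2},$$
> and begin a new run.

The test is a second-order cone feasibility problem in $M$. The scheme needs neither task identities nor the number of tasks.

**Theorem 4.5 (Arbitrary orderings).** Suppose the first $k$ iterations contain $n$ consecutive rounds. Under Scheme 3,
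$$\max_md^2(w_k,\mathcal W_m)\le e^{C(1+\Lambda)\ln(2D)}\cdot81^{-n}\,\|w^\star\|^2 .$$

Thus $O(D\log 2D\,\log2\rho)$ rounds suffice to classify all samples correctly from then on. The proof is in Appendix D. Unlike Scheme 2, this scheme stores the steps of the current run.

### 4.4 Optimality

Call a weighting scheme *span-respecting* if the range of $B_t-I$ lies in the span of $w_1,\dots,w_{t-1}$. Both of our schemes have this property, by induction on their updates. Within this class, the factor $TD$ in Theorem 4.3 is necessary.

**Proposition 4.6 (Lower bound).** For all $D\ge3$ and $T\ge2$, there is an instance with $\rho\le D^5$ such that the following holds. Under a random ordering, every span-respecting scheme has $\max_mF_m(w_k)\ge1$ with probability at least $1/2$, for each $k\le T(D-1)/2$.

On this instance Theorem 4.3 gives $O(T(D\log D+\log T))$ iterations, so it is tight up to logarithmic factors. The proof is in Appendix E.

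## 5 Extensions

The proofs for this section are in Appendix E.

### 5.1 Controlling the Norm

Isotropic weights keep $\|w_t\|\le2\|w^\star\|$ (Evron et al., 2023). Safety only controls distances in the current weighted norm, so our iterates may have a large Euclidean norm. A norm constraint restores control at little cost.

**Corollary 5.1 (Nearly maximal margin).** Let $\eta\in(0,1]$ and $\bar r\ge(1+\eta)\|w^\star\|$. Add the constraint $\|w\|\le\bar r$ to every task. Then Theorems 4.3 and 4.5 hold with $\Lambda\le D\ln(1+9\rho/\eta^2)$.

For $\bar r=(1+\eta)\|w^\star\|$, the margin over all tasks is asymptotically within a factor $1+\eta$ of the joint maximum margin.

### 5.2 Detour: Linear Inequalities

With one sample per task, Scheme 2 is the randomized relaxation method with an occasional rank-two rescaling.

**Corollary 5.2 (A polynomial relaxation method).** Let $x_1,\dots,x_N\in\mathbb R^D$ be unit vectors, with $N\ge2$. Suppose some unit vector $u$ satisfies $u^\top x_i\ge\gamma>0$ for all $i$. With probability at least $1-\delta$, Scheme 2 finds $w$ with $w^\top x_i>0$ for all $i$ in
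$$O\big(ND^2\log(2/\gamma)+ND\log(N/\delta)\big)$$
arithmetic operations.

The rescaling algorithms of Hoberg and Rothvoss (2017) and Dadush et al. (2020) take $\tilde O(ND^3\log(1/\gamma))$ operations. Their analysis lets the radius of a localizing ellipsoid grow slightly at each update. Since volume scales as the $D$th power of the radius, they must wait for a very thin direction. A safe update does not increase the radius, so cancellation by a constant factor suffices.

## 6 Related Work

**Continual learning.** The setting, the isotropic bounds, and the feasible ball around $2w^\star$ behind Lemma 2.4 are due to Evron et al. (2023). For isotropic projections in random order, the expected average forgetting was later bounded by $O(\rho/\sqrt k)$ (Attia et al., 2025) and then by $\tilde O(\rho/k)$ (Schliserman and Koren, 2026). Both bounds are polynomial in $\rho$, as Proposition 3.2 requires. Other work treats a fixed number of gradient steps per task (Jung et al., 2025) and homogeneous networks (Schliserman et al., 2026). Chen et al. (2022) study memory and passes for general hypothesis classes, and their positive result uses an improper learner. Negative inner products between task gradients are a standard signal of interference (Lopez-Paz and Ranzato, 2017). We know of no earlier guarantee for weighted regularization that is logarithmic in the margin.

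**Variable metrics and rescaling.** Adapting the metric of a first-order method goes back to Shor's space dilation (Shor, 1985). Goffin (1984) viewed the ellipsoid method as variable-metric relaxation. Two earlier ideas are especially close to ours. Stetsyuk (1997) transforms an obtuse angle between two subgradients into a right angle, which shrinks a localizing ellipsoid while preserving Fejér monotonicity. Hoberg and Rothvoss (2017), building on Dunagan and Vempala (2008), obtain a thin direction from a random partial sum of nearly canceling constraints. Our contribution is the dichotomy between constant-factor conflict and constant-factor progress, for exact projections arriving in an order the method does not control.

Cutting-plane methods also use a number of queries nearly linear in $D$ and logarithmic in the accuracy (Vaidya, 1996; Jiang et al., 2020). They choose their own query points, which Scheme 1 cannot do. Corollary 5.2 is a comparison with rescaling methods, and is not a new running-time record for linear programming.

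**Proof tools.** Comparing iterates with the start of a run is familiar from last-iterate analysis (Shamir and Zhang, 2013). The random signs are the sketch of Alon et al. (1999). Proposition 4.6 adapts the chain construction of Nesterov (2004).

## 7 Discussion and Future Work

### 7.1 Limitations

Our guarantees concern Scheme 1 in exact arithmetic, and we do not analyze finite regularization strengths. They improve on the isotropic bounds when $\Lambda$ is small compared with $\rho$, which need not hold for high-dimensional data with a large margin. Without a norm constraint, they permit large forgetting early in training. The universal constants are large and have not been optimized.

### 7.2 Future Work

Can Theorem 4.5 be achieved with the $O(D^2)$ memory of Scheme 2, or without the factor $\log D$? Is the full product $D\log\rho$ necessary? It would also be useful to know where block-diagonal and Kronecker-factored weights fall between the diagonal and full-matrix cases.

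---

## A General Properties

### A.1 Identities for a Single Run

When analyzing one run, we change coordinates by $w\mapsto B^{1/2}w$. Then $B=I$, and all norms, distances and projections $P_m$ are those of the run's matrix. For a run $w_0,\dots,w_K$, or any prefix of one, write
$$h_t=\|\Delta_t\|,\qquad H=\sum_th_t^2,\qquad G=w_K-w_0,\qquad\alpha_t=\langle\Delta_t,w_K-w_t\rangle .$$

The optimality condition for a projection is
$$\langle\Delta_t,u-w_t\rangle\ge0\qquad\forall u\in\mathcal W_{\tau(t)} .\tag{1}$$
For $z\in\mathcal W^\star$, put $a_t=\langle\Delta_t,z-w_t\rangle\ge0$. Expanding squares gives
$$\langle\Delta_t,z-w_K\rangle=a_t-\alpha_t,\qquad\|z-w_0\|^2=\|z-w_K\|^2+H+2\sum_ta_t,\tag{2}$$
$$2\sum_t\langle\Delta_t,w_t-w_0\rangle=\|G\|^2+H,\qquad2\sum_t\alpha_t=\|G\|^2-H .\tag{3}$$
Let $f_m=P_m(w_0)-w_0$. Applying (1) with $u=P_{\tau(t)}(w_0)$ and using (3),
$$\|G\|^2+H\le2\sum_t\langle\Delta_t,f_{\tau(t)}\rangle .\tag{4}$$
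Finally, for any point $v$, inequality (1) with $u=P_{\tau(t)}(v)$ gives
$$\|w_t-v\|^2-\|w_{t-1}-v\|^2=2\langle\Delta_t,w_t-v\rangle-h_t^2\le2h_t\,d(v,\mathcal W_{\tau(t)})-h_t^2\le d^2(v,\mathcal W_{\tau(t)}).\tag{5}$$

### A.2 The Determinant Budget

This subsection uses the original coordinates.

*Proof of Lemma 2.4.* Suppose $\Sigma\succeq xx^\top$ for every sample. If $v^\top\Sigma v\le1$, then $|v^\top x|\le1$, so $y(2w^\star+v)^\top x\ge1$. Hence the pair $(2w^\star,\Sigma)$ is allowed in Definition 2.3. Take $\Sigma=R^2I$, or take $\Sigma=\sum_xxx^\top+\eta I$ and let $\eta\to0$. ∎

*Proof of Lemma 4.2.* Let $w$ be the iterate at the start of a run with matrix $B$. Chaining the safety inequalities gives $\|z'-w\|_B\le\|z'\|$ for all $z'\in\mathcal W^\star$.

Take $(z,\Sigma)$ as in Definition 2.3 and $v$ with $v^\top\Sigma v=1$. By the parallelogram law,
$$\|v\|_B^2\le\tfrac12\|z+v-w\|_B^2+\tfrac12\|z-v-w\|_B^2\le\|z\|^2+\|v\|^2=v^\top(I+\|z\|^2\Sigma)v .$$
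Thus $B\preceq I+\|z\|^2\Sigma$, and the eigenvalues of the right side are at least $1$. Taking the infimum over $(z,\Sigma)$, both $\det B$ and the product of the $D-1$ largest eigenvalues of $B$ are at most $e^\Lambda$. Since $\det B\ge1$, the smallest eigenvalue is at least $e^{-\Lambda}$. ∎

## B Proofs for What Weighting Cannot Do (Section 3)

*Proof of Proposition 3.1.* Fix $\gamma\in(0,1/3]$ and draw independent uniform signs $s_1,s_2,y$. Let
$$S_1=\{(e_1,s_1),(e_2,s_2)\},\qquad S_2=\{(x,y)\},\qquad x=\gamma(s_1,-s_2).$$
For every outcome, $R=1$ and $\rho=(1+1/\gamma)^2+1\le2/\gamma^2$.

The matrix $B_1$ is independent of the signs, so $s_1s_2(B_1)_{12}\ge0$ with probability at least $1/2$. In that event $B_1(s_1,s_2)^\top$ is a nonnegative combination of $s_1e_1$ and $s_2e_2$. The KKT conditions then give $w_1=(s_1,s_2)$.

Reflect the coordinates so that $s_1=s_2=1$. Since $x^\top w_1=0$,
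$$w_2=(1,1)+y\,v,\qquad v=\frac{B_2^{-1}x}{x^\top B_2^{-1}x}.$$
The vector $v$ is independent of $y$ and satisfies $v_1-v_2=1/\gamma$. So $|v_i|\ge1/(2\gamma)$ for some $i$. With conditional probability $1/2$ we have $yv_i\le-1/(2\gamma)$, and then $F_1(w_2)\ge1/(4\gamma^2)\ge\rho/8$. ∎

*Proof of Proposition 3.2.* Fix $\gamma\in(0,1/2]$. All labels are positive.

**Diagonal weights.** The two tasks consist of $x_1=(1,\gamma-1)$ and $x_2=(\gamma-1,1)$, respectively. Since $x_1+x_2=\gamma\mathbf 1$, we have $w^\star=\mathbf 1/\gamma$ and $2/\gamma^2\le\rho\le4/\gamma^2$.

Call $1-w^\top x_i$ the deficit of task $i$. The deficits at $w_t$ sum to $V_t=2-\gamma\mathbf 1^\top w_t$, and initially both equal $1$.

Suppose both deficits are nonnegative at time $t-1$. Because $B_t$ is diagonal, each coordinate of $\Delta_t$ is zero or has the sign of the corresponding coordinate of $x_{\tau(t)}$. Therefore
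$$\mathbf 1^\top\Delta_t\le x_{\tau(t)}^\top\Delta_t\le V_{t-1},$$
and $V_t\ge(1-\gamma)V_{t-1}$. After the step, the current task has deficit $0$ and the other has deficit $V_t\ge0$.

By induction, one task has deficit $V_k\ge2(1-\gamma)^k\ge1$ whenever $1\le k\le1/(2\gamma)$. This range includes all $1\le k\le\sqrt\rho/4$.

**Fisher-based weights.** Add $(1-\gamma,1)$ to the first task and $(1,1-\gamma)$ to the second. This leaves $w^\star$ and $R$ unchanged. Each task now consists of two orthogonal vectors of equal norm, so every $B_t$ is a multiple of $I$.

Since $d^2(0,\mathcal W_m)\le2$, inequality (5) gives $\|w_k\|^2\le2k$. Hence $w_k^\top x_1+w_k^\top x_2\le2\gamma\sqrt k$. One of these two terms is at least $1$, so the other is at most $0$ when $k\le1/(4\gamma^2)$. This range includes all $k\le\rho/16$. ∎

## C Proofs for Random Orderings (Section 4.2)

### C.1 Auxiliary Lemmas

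**Lemma C.1 (Safety).** Every update of Scheme 2 is safe. It satisfies $\frac34B\preceq B'\preceq2B$ and $\det B'\ge\frac32\det B$.

*Proof.* In the run's coordinates, $B'=I+(SS^\top-2GG^\top)/\|S\|^2$. The spectral bounds follow from $2\|G\|^2/\|S\|^2\le1/4$. The matrix $I+SS^\top/\|S\|^2$ has determinant $2$ and inverse at most $I$. The matrix determinant lemma therefore gives $\det B'\ge2(1-1/4)$.

Fix $z\in\mathcal W^\star$, and put $v=z-w_K$ and $a=\sum_ta_t$. By (2) and (3),
$$|\langle S,v\rangle|\le a+|\xi|,\qquad\langle G,v\rangle\ge a-\tfrac12\|G\|^2 .$$
The second inequality implies $\langle G,v\rangle^2\ge a^2-a\|G\|^2$. Indeed, we may square it when $a\ge\|G\|^2/2$, and otherwise $a^2-a\|G\|^2\le0$. Using the conditions in step 3,
$$\langle S,v\rangle^2-2\langle G,v\rangle^2\le2\xi^2+2a\|G\|^2\le(H+2a)\|S\|^2 .$$
By (2), $\|v\|_{B'}^2\le\|v\|^2+H+2a=\|z-w_0\|^2$. ∎

For a given run, let $A_t=\sum_md^2(w_t,\mathcal W_m)$, measured in the run's norm. Let $\chi$ be the indicator that the run ends in an update.

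**Lemma C.2 (Progress or conflict).** Condition on the history before a run, and suppose $A_0>0$. Then $\mathbb EA_K\le4A_0$. Moreover, either $\mathbb EA_K\le A_0/2$ or $\Pr[\chi=1]\ge2^{-14}$.

*Proof.* **Step 1: moments.** Imagine the run continued forever with the same matrix, independently of $K$. Then $\mathbb Eh_t^2=\mathbb EA_{t-1}/T$. The geometric law satisfies $\Pr[K\ge t]=160T\Pr[K=t-1]$ for $t\ge1$. Summing over $t$,
$$\mathbb EH=160\,\mathbb EA_K .\tag{6}$$

Let $Z=\sum_{t\le K}\|f_{\tau(t)}\|^2$. Its summands are independent, with mean $A_0/T$ and second moment at most $A_0^2/T$. Since $\mathbb E[K(K-1)]=2(160T)^2$,
$$\mathbb EZ=160A_0,\qquad\mathbb EZ^2\le(160+2\cdot160^2)A_0^2\le3\cdot160^2A_0^2 .$$
By (4) and Cauchy–Schwarz, $H\le4Z$. Hence $\mathbb EA_K\le4A_0$ and $\mathbb EH^2\le48\cdot160^2A_0^2$.

**Step 2: without progress, the steps are large.** Suppose $\mathbb EA_K>A_0/2$, and define the event
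$$\mathcal E=\{H\ge40(A_0+A_K)\}.$$
By (6) and Cauchy–Schwarz,
$$20A_0\le\mathbb E\big[H-40(A_0+A_K)\big]\le\mathbb E[H\mathbf 1_{\mathcal E}]\le\sqrt{\mathbb EH^2\,\Pr[\mathcal E]}.$$
Therefore $\Pr[\mathcal E]\ge1/3072$.

**Step 3: large steps cancel across tasks.** Let $G_m=\sum_{t:\tau(t)=m}\Delta_t$ and $Q^2=\sum_m\|G_m\|^2$. Grouping (4) by task gives
$$\|G\|^2+H\le2\sum_m\langle G_m,f_m\rangle\le2Q\sqrt{A_0}.\tag{7}$$
On $\mathcal E$ this implies $Q>0$. Since $2\|G\|\sqrt H\le\|G\|^2+H$, it also implies
$$\|G\|^2\le Q^2A_0/H\le Q^2/40 .\tag{8}$$

**Step 4: the offset is small.** Let $\xi_m=\sum_{t:\tau(t)=m}\alpha_t$, so that $\xi=\sum_m\sigma_m\xi_m$. Applying (1) with $u=P_m(w_K)$ gives
$$\xi_m\ge\langle G_m,w_K-P_m(w_K)\rangle\ge-\|G_m\|\,d(w_K,\mathcal W_m).$$
So the negative parts of the $\xi_m$ sum to at most $Q\sqrt{A_K}$. By (3) and (7), $\sum_m\xi_m\le Q\sqrt{A_0}$. Hence, for every choice of signs,
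$$|\xi|\le\sum_m|\xi_m|\le Q\big(\sqrt{A_0}+2\sqrt{A_K}\big).$$
On $\mathcal E$ we obtain
$$\xi^2\le5Q^2(A_0+A_K)\le Q^2H/8 .\tag{9}$$

**Step 5: the signs reveal the cancellation.** The run's tasks and iterates are independent of its signs. Conditionally on them, $S=\sum_m\sigma_mG_m$ satisfies
$$\mathbb E\|S\|^2=Q^2,\qquad\mathbb E\|S\|^4=Q^4+2\sum_{m\ne m'}\langle G_m,G_{m'}\rangle^2\le3Q^4 .$$
By the Paley–Zygmund inequality, $\|S\|^2\ge Q^2/4$ with conditional probability at least $3/16$. When this happens on $\mathcal E$, inequalities (8) and (9) give all three conditions for an update. Thus $\Pr[\chi=1]\ge\frac3{16}\cdot\frac1{3072}=2^{-14}$. ∎

### C.2 Main Result

*Proof of Theorem 4.3.* Let $U_j$ be the number of updates in the first $j$ runs. By Lemmas 4.2 and C.1, $U_j\le\Lambda/\ln(3/2)\le3\Lambda$.

Let $A^{(j)}$ be the value of $A_0$ for run $j+1$, so $A^{(0)}\le T\|w^\star\|^2$. Set $\beta=2^{-17}$ and
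$$\Psi_j=\big(2^{-U_j}A^{(j)}\big)^\beta e^{-U_j}.$$

**The potential contracts.** If $A^{(j)}=0$, the iterate never moves again. Otherwise, $B'\preceq2B$ gives $\Psi_{j+1}\le\Psi_j\,(A_K/A_0)^\beta e^{-\chi}$. In the first case of Lemma C.2, Jensen's inequality bounds the conditional expectation of the factor multiplying $\Psi_j$ by $2^{-\beta}$. In the second case $\Pr[\chi=1]\ge8\beta$, and Hölder's inequality bounds it by
$$4^\beta\big(\mathbb Ee^{-\chi/(1-\beta)}\big)^{1-\beta}\le4^\beta(1-4\beta)^{1-\beta}\le2^{-\beta}.$$
Thus $\mathbb E\Psi_j\le2^{-\beta j}\Psi_0$. Since $U_j\le3\Lambda$,
$$\mathbb E\big[(A^{(j)})^\beta\big]\le e^{6\Lambda}\,2^{-\beta j}\big(T\|w^\star\|^2\big)^\beta .$$

**All iterates are controlled.** Within a run, (5) gives $\|w_t-w_0\|^2\le Z$. So $d^2(w_t,\mathcal W_m)\le2A_0+2Z$ in the run's norm, and the right side has conditional mean $322A_0$.

Let $Y_j$ be the largest squared *Euclidean* distance from an iterate of run $j+1$, including its starting point, to any $\mathcal W_m$. By Lemma 4.2, $Y_j\le e^\Lambda(2A_0+2Z)$. Jensen's and Markov's inequalities give
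$$\Pr\big[Y_j>\varepsilon\|w^\star\|^2\big]\le e^{7\Lambda}(322T/\varepsilon)^\beta\,2^{-\beta j}.$$
The sum over $j\ge J$ is at most $\delta/2$ for some $J=O(\Lambda+\ln(T/(\varepsilon\delta)))$.

**From runs to iterations.** With $q=1/(1+160T)$, we have $\mathbb Ee^{qK/2}\le q/(1-e^{-q/2})\le4$. So the first $J$ runs take more than $k$ iterations with probability at most $4^Je^{-qk/2}$. This is at most $\delta/2$ for $k=O(T(J+\ln(2/\delta)))$. A union bound completes the proof. ∎

## D Proofs for Arbitrary Orderings (Section 4.3)

### D.1 Safety

**Lemma D.1.** Every update of Scheme 3 is safe. It satisfies $B'\preceq2B$ and $\ln\det B'\ge\ln\det B+\mu^2$.

*Proof.* Let $z\in\mathcal W^\star$, $v=z-w_K$ and $a=(a_t)_t$. By (2), admissibility, and $a\ge0$,
$$v^\top E(M)v=-(a-\alpha)^\top M(a-\alpha)\le2a^\top M\alpha-\alpha^\top M\alpha\le2\sum_ta_t+H .$$
By (2) again, this is safety. The eigenvalues of $E=E(M)$ lie in $[-\mu,\mu]$. So $I+E\preceq2I$ and $\ln\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\ge\mu^2$. ∎

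### D.2 Runs Without Conflict

Fix a prefix $w_0,\dots,w_K$ of a run such that the test fails at all times $1,\dots,K$. We call it *quiet*. All times in this subsection are at most $K$. Write
$$r_t=\|w_t-w_0\|,\qquad\varphi(w)=\max_md(w,\mathcal W_m),\qquad\theta=1/100 .$$

If $M$ is admissible, so is $\mu M$. Failure of the test at time $t$ therefore gives
$$M\text{ admissible and }\|E(M)\|_F\le1\quad\Longrightarrow\quad\operatorname{tr}E(M)<2\mu .\tag{10}$$

We will check admissibility using shifted offsets $\tilde\alpha=\alpha+v$, where $0\le v_i\le h_i^2/2$. A symmetric nonnegative $M$ is admissible whenever
$$M\tilde\alpha\le\mathbf 1\quad\text{and}\quad\tilde\alpha^\top M\tilde\alpha\ge0 .\tag{11}$$
Indeed, $M\alpha\le M\tilde\alpha$ and $\alpha^\top M\alpha\ge-2v^\top M\tilde\alpha\ge-H$. If $v_i=h_i^2/2$ on an interval $(s,s']$, then telescoping gives
$$\sum_{s<i\le s'}\tilde\alpha_i=\tfrac12\|w_t-w_s\|^2-\tfrac12\|w_t-w_{s'}\|^2 .\tag{12}$$

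**Lemma D.2 (The iterates move outward).**

1. If $s\le t$, $r_s>0$ and $\|w_t-w_s\|\le r_s/2$, then $r_t^2\ge(1-2\mu)r_s^2+\|w_t-w_s\|^2$.
2. For all $t\ge1$, $r_t^2\ge(1-2\mu)(r_{t-1}^2+h_t^2)$.

*Proof.* For $s<t$, let $p=w_s-w_0$ and $q=w_t-w_s$. Let $M$ have entry $1/L$ when one index lies in $(0,s]$ and the other in $(s,t]$, and entry $0$ otherwise. Then $E(M)=-(pq^\top+qp^\top)/L$.

For the first claim, take $L=\|p\|^2$ and all $v_i=h_i^2/2$. By (12), the offsets on the two intervals sum to $\|p\|^2/2+\langle p,q\rangle$ and $\|q\|^2/2$. Both sums lie in $[0,L]$, so (11) holds.

For the second claim, take $s=t-1$ and $L=\|p\|^2+\|q\|^2$, which we may assume is positive. Use the same shifts, except that $v_t=0$. The two sums are now $\|p\|^2/2+\langle p,q\rangle\le L$ and $0$, so (11) holds again.

In both cases $\|E(M)\|_F\le2\|p\|\|q\|/L\le1$. Hence (10) gives $\langle p,q\rangle>-\mu L$. Expanding $r_t^2=\|p+q\|^2$ proves both claims. ∎

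For $s$ with $r_s>0$, let $s^+$ be the first time $t>s$ with $\|w_t-w_s\|>\theta r_s$, if there is one. Apply the first claim at $s^+-1$ and the second at $s^+$. Since $\|w_{s^+-1}-w_s\|^2+h_{s^+}^2\ge\theta^2r_s^2/2$ and $\theta^2/2=50\mu$,
$$r_{s^+}^2\ge(1-2\mu)^2(1+50\mu)\,r_s^2\ge(1+45\mu)\,r_s^2 .$$
Now let $t\ge s$, and suppose exactly $i$ of the times $s^+,s^{++},\dots$ are at most $t$. Iterating, and using the first claim for the final stretch,
$$r_t^2\ge(1-2\mu)(1+45\mu)^i\,r_s^2 .\tag{13}$$

Next we show that short stretches contain little conflict. Summing over ordered pairs $i,j\in(s,t]$, define
$$X(s,t)=\sum_{i,j}|\langle\Delta_i,\Delta_j\rangle|,\qquad N(s,t)=\sum_{i,j}\max\{0,-\langle\Delta_i,\Delta_j\rangle\}.$$
Note that $\|w_t-w_s\|^2=X(s,t)-2N(s,t)$.

**Lemma D.3 (Little local conflict).** Suppose $r_s>0$ and $\|w_i-w_s\|\le2\theta r_s$ for all $i\in[s,t]$. Then
$$X(s,t)\le2\|w_t-w_s\|^2,\qquad N(s,t)\le\|w_t-w_s\|^2/81 .$$

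*Proof.* We use induction on $t$. The case $t=s$ is trivial. Write $X=X(s,t)$, $N=N(s,t)$ and $X'=X(s,t-1)$, and assume $X>0$.

Every signed sum of the steps in $(s,t-1]$ has squared norm at most $X'$. Therefore $\sum_{s<i<t}|\langle\Delta_i,\Delta_t\rangle|\le h_t\sqrt{X'}$, and
$$\sqrt X\le\sqrt{X'}+h_t\le(2\sqrt2+4)\theta r_s\le7\theta r_s .$$
Since $r_t\ge(1-2\theta)r_s$, the number $\kappa=X/(2r_t^2)$ is at most $26\theta^2$.

For $i,j\le t$, set
$$M_{ij}=\frac1{2X}\,\mathbf 1\big\{i,j>s\text{ and }\langle\Delta_i,\Delta_j\rangle<0\big\}+\frac{\kappa}{r_t^2}.$$
Take all $v_i=h_i^2/2$. Then $\sum_{i>s}|\tilde\alpha_i|\le X/2$, and (12) gives $\sum_{i\le t}\tilde\alpha_i=r_t^2/2$. Hence
$$(M\tilde\alpha)_i\le\tfrac14+\tfrac\kappa2\le1,\qquad\tilde\alpha^\top M\tilde\alpha\ge-\tfrac X8+\tfrac{\kappa r_t^2}4=0 .$$
So $M$ is admissible by (11).

For any set $\mathcal P$ of pairs in $(s,t]$,
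$$\Big\|\sum_{(i,j)\in\mathcal P}\Delta_i\Delta_j^\top\Big\|_F^2=\sum_{(i,j),(i',j')\in\mathcal P}\langle\Delta_i,\Delta_{i'}\rangle\langle\Delta_j,\Delta_{j'}\rangle\le X^2 .$$
Thus $\|E(M)\|_F\le1/2+\kappa\le1$. Also $\operatorname{tr}E(M)=N/(2X)-\kappa$. By (10), $N/X<4\mu+52\theta^2<1/100$. Both claims follow from $\|w_t-w_s\|^2=X-2N\ge0.98X$. ∎

**Lemma D.4 (Bounded travel).** For all $t\le K$, $r_t\le C\sqrt D\,\varphi(w_0)$.

*Proof.* For any interval $(s,s']$, omitting zero steps and using $|\langle\Delta_i,\Delta_j\rangle|\le h_ih_j$,
$$X(s,s')\ge\Big\|\sum_{s<i\le s'}\frac{\Delta_i\Delta_i^\top}{h_i}\Big\|_F^2\ge\frac1D\Big(\sum_{s<i\le s'}h_i\Big)^2 .\tag{14}$$
The last inequality is $(\operatorname{tr}Y)^2\le D\|Y\|_F^2$.

Assume $r_t>0$. Let $s_0$ be the first time with $r_{s_0}>0$, and let $s_{i+1}=s_i^+$, for as long as these times are at most $t$. By Lemma D.2, the step at $s_i$ has length at most $2r_{s_i}$. By Lemma D.3 and (14), the later steps before $s_i^+$, up to time $t$, have total length at most $\sqrt{2D}\,\theta r_{s_i}$.

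By (13), $\sum_ir_{s_i}\le Cr_t$. Hence $\sum_{i\le t}h_i\le C\sqrt D\,r_t$. On the other hand, (4) gives $r_t^2\le2\varphi(w_0)\sum_{i\le t}h_i$. Combining the two proves the claim. ∎

We now use the recurrence of tasks. Call a round $(s,u]$ *small* if $r_s>0$ and $\|w_i-w_s\|\le\theta r_s$ for all $i\in(s,u]$.

**Lemma D.5 (A small round traps the iterates).** If $(s,u]$ is a small round, then for every $t\in[u,K]$,
$$\|w_t-w_s\|\le2\theta r_s\qquad\text{and}\qquad\|w_t-w_u\|\le\tfrac19\|w_t-w_s\| .$$

*Proof.* Suppose the first inequality holds up to time $t\ge u$. It does for $t=u$.

For each $j\in(u,t]$, task $\tau(j)$ appeared at some time $j'\in(s,u]$. So $w_{j'}\in\mathcal W_{\tau(j)}$, and (1) gives
$$\langle\Delta_j,w_j-w_u\rangle\le-\langle\Delta_j,w_u-w_{j'}\rangle\le\sum_{s<i\le u}\max\{0,-\langle\Delta_i,\Delta_j\rangle\}.$$
Sum over $j$, apply the first identity in (3) to $(u,t]$, and use Lemma D.3. This yields
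$$\|w_t-w_u\|^2\le N(s,t)\le\|w_t-w_s\|^2/81,$$
which is the second inequality at time $t$.

The triangle inequality now gives $\|w_t-w_s\|\le\frac98\theta r_s$. Every feasible set contains an iterate of the round, so $\varphi(w_s)\le\theta r_s$. If $t<K$, then (5) gives
$$\|w_{t+1}-w_s\|^2\le\big(\tfrac{81}{64}+1\big)\theta^2r_s^2\le4\theta^2r_s^2 .$$
This is the first inequality at time $t+1$. ∎

**Proposition D.6 (No conflict implies progress).** If a quiet prefix contains $\ell\ge0$ consecutive rounds, then
$$\varphi(w_K)\le(2D)^C\,9^{-\ell}\,\varphi(w_0).$$

*Proof.* Assume $\varphi(w_0)>0$, since otherwise the iterates do not move. Lemma D.4 gives $\varphi(w_K)\le\varphi(w_0)+r_K\le C\sqrt D\,\varphi(w_0)$. This proves the claim for $\ell=O(\ln2D)$, so we may assume that $\ell$ exceeds a sufficiently large multiple of $\ln2D$.

Let round $i$ be $(u_{i-1},u_i]$. The first round visits the set farthest from $w_0$, so (13) gives $r_{u_1}\ge\varphi(w_0)/2$. By (13), each later round that is not small multiplies $r^2$ by at least $1+40\mu$. Lemma D.4 therefore shows that round $i_0+1$ is small for some $i_0=O(\ln2D)$.

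Let $b_i=\max_{u_i\le t\le K}\|w_t-w_{u_i}\|$. If round $i+1$ is small, Lemma D.5 gives
$$b_i\le2\theta r_{u_i},\qquad b_{i+1}\le b_i/9 .$$
Since $r_{u_{i+1}}\ge(1-\theta)r_{u_i}$, we have $b_{i+1}\le\theta r_{u_{i+1}}$, so the next round is also small. By induction and Lemma D.4,
$$b_{\ell-1}\le9^{-(\ell-1-i_0)}\,C\sqrt D\,\varphi(w_0).$$
The last round has an iterate in every feasible set, so $\varphi(w_K)\le2b_{\ell-1}$. Finally, $9^{i_0}\le(2D)^C$. ∎

### D.3 Main Result

*Proof of Theorem 4.5.* By Lemmas 4.2 and D.1, the number $U$ of updates is at most $\Lambda/\mu^2$. Removing the $U$ iterations that trigger them leaves at most $U+1$ quiet prefixes. At least $n-U$ of the rounds lie entirely within these prefixes.

Always measure $\varphi$ in the current norm. Initially $\varphi\le\|w^\star\|$. A triggering iteration moves the iterate by at most $\varphi$, so it at most doubles $\varphi$. The change of matrix multiplies $\varphi$ by at most $2$. Applying Proposition D.6 to each quiet prefix,
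$$\varphi(w_k)\le4^U(2D)^{C(U+1)}\,9^{-(n-U)}\,\|w^\star\| .$$
By Lemma 4.2, each squared Euclidean distance $d^2(w_k,\mathcal W_m)$ is at most $e^\Lambda\varphi(w_k)^2$. Substituting $U\le\Lambda/\mu^2$ proves the theorem. ∎

## E Proofs for Optimality and Extensions (Sections 4.4 and 5)

*Proof of Proposition 4.6.* Index the coordinates by $0,\dots,L$, where $L=D-1$. All labels are positive, and every task contains $e_0$. Define
$$x^{(0)}=e_1-Le_0,\qquad x^{(i)}=e_0+e_{i+1}-e_i\quad(1\le i<L).$$
Add the samples with even $i$ to task 1 and those with odd $i$ to task 2.

The vector $(1,D,\dots,D)$ is feasible and $R\le D$, so $\rho\le D^5$. If $u$ classifies all samples correctly, then $u_0>0$, $u_1>Lu_0$ and $u_{i+1}>u_i-u_0$ for $1\le i<L$. Hence $u_L>0$.

Suppose all iterates before time $t$ vanish beyond coordinate $j$. Then $B_t$ is block diagonal, with the identity on those coordinates. Let $j'=j+1$ if the current task contains $x^{(j)}$, and let $j'=j$ otherwise. In either case the task does not contain $x^{(j')}$.

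Zeroing the coordinates beyond $j'$ therefore preserves feasibility for this task. Samples with $i<j'$ are unaffected, and samples with $i>j'$ get the same margin as $e_0$. Zeroing also cannot increase the objective. By uniqueness of the projection, $w_t$ vanishes beyond $j'$.

Thus $j$ starts at $0$ and advances by one with probability at most $1/T$ per iteration. By Markov's inequality, it reaches $L$ within $TL/2$ iterations with probability at most $1/2$. ∎

*Proof of Corollary 5.1.* Consider the ball of radius $\eta/(2R)$ around $(1+\eta/2)w^\star$. Each of its points has margin at least $1$ on every sample. Each also has norm at most $(1+\eta)\|w^\star\|$, because $1/R\le\|w^\star\|$. Use this ball in Definition 2.3 for the constrained sets, whose intersection still has minimum-norm point $w^\star$. ∎

*Proof of Corollary 5.2.* Treat each $x_i$ as a task with a positive label, so $T=N$ and $\rho\le\gamma^{-2}$. Theorem 4.3 with $\varepsilon=\gamma^2/2$ gives $O(N(D\log(2/\gamma)+\log(N/\delta)))$ iterations and $O(D\log(2/\gamma))$ updates.

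Maintain the vectors $B^{-1}x_i$. A step on task $i$ has $\Delta=cB^{-1}x_i$ and $B\Delta=cx_i$, where
$$c=\frac{\max\{0,\,1-w^\top x_i\}}{x_i^\top B^{-1}x_i}.$$
So the iterate and the accumulators for $G,S,BG,BS,H,\xi$ cost $O(D)$ operations per iteration.

By the Woodbury identity, an update changes $B^{-1}$ by $[S\ G]\,W\,[S\ G]^\top$. Here $W$ is a $2\times2$ matrix determined by the $B$-inner products of $S$ and $G$. All vectors $B^{-1}x_i$ can therefore be refreshed in $O(ND)$ operations. Checking all the inequalities once every $N$ iterations stays within the stated total. ∎
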